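# Spectral bands of sample covariances of superpositions of separable matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the connected components (bands) of the support of the limiting spectral distribution of $S_n=\frac1nXX^*$, where $X=\sum_{r=1}^KA_r^{1/2}Z_rB_r^{1/2}$. The joint spectra of the commuting families $\{A_r\}$ and $\{B_r\}$ are assumed to have $k$ and $l$ clusters. We show that the maximal number of bands is of order $(kl)^K$, but that such counts require an ill-conditioned population. If the population covariance has condition number at most $\kappa$, there are fewer than $\kappa(k+l)$ bands, whatever $K$ is. More precisely, each cluster contributes at most an explicit number of bands, depending only on its relative strength and on the aspect ratio. This number is optimal for all values of both parameters, and it extends the Baik–Ben Arous–Péché threshold to a sequence of thresholds. The proof rests on the observation that the spectral measure of a single row is a fractional free convolution power. For Wigner-type matrices with $L$ blocks, the method proves the conjectured bound $2L-1$ when the variances lie within a factor $3$ of each other. The constant $3$ cannot be increased.

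## 1 Introduction

The support of the limiting spectral distribution (L.S.D.) of a sample covariance matrix often splits into several intervals, called bands. Silverstein and Choi (1995) characterized this support for independent observations. For separable covariances, Couillet and Hachem (2014, Proposition 3.3) proved that there are at most $kl$ bands when the row and column spectra have $k$ and $l$ clusters. Related bounds for free convolutions are due to Moreillon and Schnelli (2022) and Belinschi, Bercovici and Ho (2024). The product form reflects a phenomenon described by Belinschi, Bercovici, Capitaine and Février (2017): one spike can create outliers in several gaps.

Hazarika and Paul (2025) obtained the L.S.D. for a sum of $K$ independent separable matrices with commuting scaling matrices. The population covariance is then $\sum_rB_r\otimes A_r$. Later work treats non-commuting scaling matrices (Deitmar, 2026) and linear spectral statistics (Hazarika and Paul, 2026). The limiting equations fall within the theory of Ajanki, Erdős and Krüger (2017) and Alt, Erdős and Krüger (2020), which describes the edges and masses of bands. In that theory the number of bands is the subject of a conjecture, recalled in Section 7.

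A band of sample eigenvalues is usually read as evidence of a separate group of population eigenvalues. We therefore ask how many bands a single cluster of the superposition model can be responsible for, and whether this is governed by $K$ or by the size of the variances.

Say that a row cluster has strength at most $\kappa$ if the variances in one of its rows are at most $\kappa$ times those in any other row. Let $c=\lim p/n$. We show that such a cluster accounts for fewer than

$$\varphi_c(\kappa):=\begin{cases}\kappa,& c<1,\\[4pt] \dfrac{\kappa(\kappa-1)}{\kappa-1+c},& c\ge 1\end{cases}\tag{1.1}$$

bands, and that this is optimal for every $c$ and $\kappa$. The bound depends neither on $K$ nor on the masses of the clusters. For $c\ge1$, the inequality $\varphi_c(\kappa)>1$ is the condition $\kappa>1+\sqrt c$ of Baik, Ben Arous and Péché (2005). The resulting count is additive in $k$ and $l$, which to our knowledge is new even for $K=1$. Without a restriction on the strengths, $K$ enters as an exponent.

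Section 2 quotes two results on Dyson equations, and Section 3 sets up the model. The main result is Theorem 4.1, and Theorem 4.2 shows that it is optimal. Section 5 treats unrestricted strengths, Section 6 gives two special cases, and Section 7 concerns Wigner-type matrices. Preliminary lemmas are proved in Appendix A, and the extremal examples are built in Appendix B.

## 2 Established results on Dyson equations

We write $s_\mu(z)=\int(t-z)^{-1}d\mu(t)$. Let $\Omega$ be a compact metric space and let $a\in C(\Omega)$ be real. Let $T$ be a linear operator on $C(\Omega)$ that preserves nonnegative functions. Consider

$$-\frac1m=\zeta-a+Tm.\tag{2.1}$$

The first result is due to Helton, Rashid Far and Speicher (2007). It needs no symmetry of $T$, which is essential below. For the non-symmetric equation on finite sets, see also Huang, Su and Xu (2026).

**Theorem 2.1.** *For each $\zeta\in\mathbb C_+$, (2.1) has exactly one solution $m(\cdot,\zeta)\in C(\Omega)$ with $\Im m>0$. It is holomorphic in $\zeta$.*

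By (2.1), $|m|\le1/\Im\zeta$, and so $iy\,m(u,iy)\to-1$ as $y\to\infty$. Hence each $m(u,\cdot)$ is the Stieltjes transform of a probability measure.

We call $T$ *symmetric* if $Tf(u)=\int q(u,v)f(v)\,d\pi(v)$, where $\pi$ is a probability measure with full support and $q\ge0$ is continuous and symmetric. In that case, define $\rho$ by $s_\rho=\int m\,d\pi$. The next result is Propositions 2.1 and 2.6 of Alt, Erdős and Krüger (2020) for the algebra $L^\infty(\pi)$, which contains $C(\Omega)$ isometrically.

**Theorem 2.2. (Band mass formula):** *Let $T$ be symmetric. Then $\rho$ has compact support, and $m$ extends to a holomorphic $C(\Omega)$-valued function on $\mathbb C\setminus\operatorname{supp}\rho$. For real $\xi\notin\operatorname{supp}\rho$, the function $m(\cdot,\xi)$ is real and*
$$\rho((\xi,\infty))=\pi\{u:m(u,\xi)>0\}.$$

The identity $m(\xi-a+Tm)=-1$ persists at such $\xi$, so $m(\cdot,\xi)$ has no zeros.

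## 3 Model and preliminaries

Let $S_n=\frac1nX_nX_n^*$, where $X_n=\sum_{r=1}^K(A_n^{(r)})^{1/2}Z_n^{(r)}(B_n^{(r)})^{1/2}$ is $p\times n$ and $p/n\to c\in(0,\infty)$. The entries of the $Z_n^{(r)}$ are independent and standardized, with uniformly bounded moments of some order above $2$. Each of the families $\{A_n^{(r)}\}_r$ and $\{B_n^{(r)}\}_r$ consists of commuting, uniformly bounded p.s.d. matrices. Their joint spectral distributions converge to laws $H$ and $G$ on $\mathbb R_+^K$, with no marginal equal to $\delta_0$. We denote the compact supports of $H$ and $G$ by $\Lambda$ and $\Theta$.

By Theorem 4.1 of Hazarika and Paul (2025), $S_n$ has an L.S.D. $F$ with $s_F(z)=-\int dH(\lambda)/U(\lambda,z)$. Here $U$ and $V$ solve

$$U(\lambda,z)=z-\int\frac{q_1(\lambda,\theta)}{V(\theta,z)}\,dG(\theta),\qquad V(\theta,z)=1-c\int\frac{q_2(\lambda,\theta)}{U(\lambda,z)}\,dH(\lambda)\tag{3.1}$$

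with $q_1=q_2=\lambda^T\theta$. In their notation, $U=z(1+\lambda^T\mathbf g(z))$ and $V=1+c\,\theta^T\mathbf h(z)$. Our proofs use only the system (3.1), which we also need with unequal kernels.

**Lemma 3.1.** *Let $\Lambda'\supset\Lambda$ be compact, and let $q_1,q_2\ge0$ be continuous on $\Lambda'\times\Theta$. Then (3.1) has a solution for $z\in\mathbb C\setminus\mathbb R_+$, continuous in $\lambda$ and $\theta$, such that each $-1/U(\lambda,z)$ and each $-1/(zV(\theta,z))$ is the Stieltjes transform of a probability measure on $\mathbb R_+$. For $z<0$, it is the only continuous solution with $U<0<V$.*

From now on $(U,V)$ denotes the solution for $q_1=q_2=\lambda^T\theta$. Enlarging $\Lambda'$ defines $U(\lambda,z)$ for every $\lambda\in\mathbb R_+^K$. Put $\mathcal G:=\mathbb R\setminus(\operatorname{supp}F\cup\{0\})$.

**Lemma 3.2.** *The functions $U$ and $V$ extend analytically across $\mathcal G$. For $x\in\mathcal G$ they are real, have no zeros on $\Lambda$ and $\Theta$ respectively, and satisfy*
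$$cF((x,\infty))=cH\{U(\cdot,x)<0\}+G\{V(\cdot,x)<0\}.\tag{3.2}$$

Both lemmas are proved in Appendix A.

**Remark 3.1. (Duality):** Divide the equations in (3.1) by $U$ and $V$ respectively, and integrate. Comparing the results gives
$$c(1+zs_F(z))=1-\int\frac{dG}{V}.\tag{3.3}$$
By Lemma 3.1, the pair $(zV/c,\,U/z)$ is the solution at $z/c$ for the dual model $(G,H,1/c)$. By (3.3), the supports of the two laws agree away from $0$ up to the factor $c$. At positive points of $\mathcal G$, duality preserves the signs of both functions.

**Definition 3.1.** A *band* is a connected component of $\operatorname{supp}F\setminus\{0\}$, and $\mathcal N(F)$ is the number of bands. A *cluster* is a connected component of $\Lambda$ or of $\Theta$.

**Definition 3.2.** Let $\kappa>1$. A point $\lambda_0\in\mathbb R_+^K$ has *strength at most $\kappa$* if
$$\lambda_0^T\theta\le\kappa\,\lambda^T\theta\qquad\text{for all }(\lambda,\theta)\in\Lambda\times\Theta.$$
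The corresponding condition for a column point $\theta_0$ is $\lambda^T\theta_0\le\kappa\,\lambda^T\theta$.

## 4 Number of bands under bounded strength

Let $\Phi_c(\kappa):=\lceil\varphi_c(\kappa)\rceil-1$ be the largest integer strictly below the quantity in (1.1).

**Theorem 4.1.** *Let $K$ and $c$ be arbitrary, and assume the following.*

- **T1** *The clusters are $\Lambda_1,\dots,\Lambda_k$ and $\Theta_1,\dots,\Theta_l$.*
- **T2** *Each $\Lambda_i$ contains a point $\lambda_i$ of strength at most $\kappa_i$, and each $\Theta_j$ contains a point $\theta_j$ of strength at most $\kappa_j'$.*

*Then*
$$\mathcal N(F)\le\mathbf 1_{\{c=1\}}+\sum_{i=1}^k\Phi_c(\kappa_i)+\sum_{j=1}^l\Phi_{1/c}(\kappa_j').\tag{4.1}$$

**Corollary 4.1.** *Assume **T1**, and suppose that the matrices $\sum_rB_n^{(r)}\otimes A_n^{(r)}$ have condition number at most $\kappa$, where $\kappa>1$. Then $\mathcal N(F)<\kappa(k+l)$.*

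*Proof.* Every value of $\lambda^T\theta$ on $\Lambda\times\Theta$ is a limit of population eigenvalues, so all strengths are at most $\kappa$. Now use $\Phi_c(\kappa)<\kappa$ and $\Phi_1(\kappa)<\kappa-1$. ∎

**Theorem 4.2. (Optimality):** *Fix $c>0$ and $\kappa>1$ with $M:=\Phi_c(\kappa)\ge1$. There exist $K\le2$, a law $G$ with at most $M+1$ atoms, and a constant $C$ with the following property. For every $k\ge2$, there is a law $H$ with $k$ atoms such that*

1. *$k-1$ atoms of $H$ have strength at most $\kappa$;*
2. *the remaining atom of $H$ and all atoms of $G$ have strength at most $C$;*
3. *$\mathcal N(F)\ge Mk-1$.*

*If $c\ge1$, one can take $K=1$.*

For these models the right side of (4.1) is $Mk+O(1)$ as $k\to\infty$. Hence $\Phi_c(\kappa)$ cannot be lowered at any $(c,\kappa)$, and by duality the same holds for the column terms. The proof is in Appendix B.1.

### 4.1 Outline of the proof

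A function $f$ has $M$ *upcrossings* in a set $E\subset\mathbb R$ if there are points $x_1<y_1\le x_2<\dots\le x_M<y_M$ of $E$ with $f(x_i)<0<f(y_i)$. The proof of Theorem 4.1 has three steps.

1. Theorem 4.3 expresses the spectral measure of a row of strength at most $\kappa$ through an auxiliary probability measure $\mu$.
2. Lemma 4.1 shows that each upcrossing of $U(\lambda_0,\cdot)$ uses more than $1/\kappa$ of the mass of $\mu$.
3. By (3.2), every band forces an upcrossing for some cluster.

### 4.2 The spectral measure of a row

**Theorem 4.3. (Free convolution power):** *Let $\lambda_0$ have strength at most $\kappa$, and define $\nu$ by $s_\nu=-1/U(\lambda_0,\cdot)$. There is a probability measure $\mu$ on $\mathbb R_+$ such that, for $z\in\mathbb C_+$,*
$$s_\nu(z)=s_\mu(\omega(z)),\qquad\omega(z):=\Big(1-\frac1\kappa\Big)z-\frac1{\kappa s_\nu(z)}.\tag{4.2}$$
*If $c\ge1$, then $\mu(\{0\})\ge c/(c+\kappa-1)$.*

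*Proof.* On $(\Lambda\cup\{\lambda_0\})\times\Theta$, take the kernels
$$q_1=(\lambda-\lambda_0/\kappa)^T\theta,\qquad q_2=\lambda^T\theta.$$
The strength condition gives $q_1\ge0$. Let $(\tilde U,\tilde V)$ be the corresponding solution from Lemma 3.1, and define $\mu$ by $s_\mu=-1/\tilde U(\lambda_0,\cdot)$. Since
$$\omega(z)=z-\frac1\kappa\int\frac{\lambda_0^T\theta}{V(\theta,z)}\,dG(\theta),$$
the pair $(U(\cdot,z),V(\cdot,z))$ solves the new system at the point $\omega(z)$.

For $z<0$ we have $\omega(z)<0$ and $U<0<V$. Uniqueness then gives $U(\cdot,z)=\tilde U(\cdot,\omega(z))$. The map $\omega$ preserves both open half-planes and the negative axis, so (4.2) follows by analytic continuation.

Now let $c\ge1$ and fix $w<0$. Put
$$\psi(\lambda):=\frac{\tilde U(\lambda,w)}w\ge1,\qquad\eta:=-\frac1{\kappa w}\int\frac{\lambda_0^T\theta}{\tilde V(\theta,w)}\,dG(\theta).$$
The first equation of the new system reads
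$$\psi(\lambda)=1-\eta-\frac1w\int\frac{\lambda^T\theta}{\tilde V}\,dG.$$
In particular, $\psi(\lambda_0)=1+(\kappa-1)\eta$. Divide by $\psi$, integrate against $H$, and use the second equation. This gives
$$1=(1-\eta)\int\frac{dH}\psi+\frac1c\int\Big(1-\frac1{\tilde V}\Big)dG.$$
The last term is less than $1/c\le1$, and $0<\int dH/\psi\le1$. Hence $1-\eta>1-1/c$, that is, $\eta<1/c$. Therefore
$$-w\,s_\mu(w)=\frac1{\psi(\lambda_0)}\ge\frac c{c+\kappa-1}.$$
Letting $w\uparrow0$ completes the proof. ∎

**Remark 4.1.** Equation (4.2) is the subordination relation for $\nu=\mu^{\boxplus t}$ with $t=\kappa/(\kappa-1)$. Belinschi and Bercovici (2004) showed that each atom of such a measure comes from an atom of $\mu$ of mass greater than $1/\kappa$. The next lemma extends this from atoms to sign changes across arbitrary parts of the support. Its monotonicity step follows an argument of Biane (1997).

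### 4.3 Counting upcrossings

**Lemma 4.1.** *Let $\kappa>1$, and let $\mu,\nu$ be probability measures on $\mathbb R$ satisfying (4.2). Put $E:=\{x\in\mathbb R\setminus\operatorname{supp}\nu:s_\nu(x)\ne0\}$. Then:*

1. *$\omega(E)$ is disjoint from $\operatorname{supp}\mu$;*
2. *$\omega$ is strictly increasing on $E$;*
3. *if $x<y$ lie in $E$ and $s_\nu(x)>0>s_\nu(y)$, then $\mu((\omega(x),\omega(y)))>1/\kappa$.*

*Proof.* Put $f=-1/s_\nu$. Near $x\in E$, the function $f$ is analytic and real on the real axis. Moreover $f'=s_\nu'/s_\nu^2>0$ and $\omega'>f'/\kappa$ at $x$. Thus $\omega$ has a local analytic inverse that preserves the real axis and the upper half-plane. By (4.2), $s_\mu$ continues analytically with real values across an interval around $\omega(x)$. Stieltjes inversion gives (1). Differentiating (4.2), we obtain
$$\int\frac{d\mu(t)}{(t-\omega(x))^2}=\frac{f'(x)}{\omega'(x)}\,s_\nu(x)^2<\kappa\,s_\nu(x)^2.\tag{4.3}$$

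Let $x<y$ lie in $E$, and put $u=\omega(x)$ and $v=\omega(y)$. By Cauchy–Schwarz and (4.3),
$$|f(y)-f(x)|=\frac{|v-u|}{|s_\nu(x)s_\nu(y)|}\left|\int\frac{d\mu(t)}{(t-u)(t-v)}\right|\le\kappa|v-u|.$$
On the other hand, $(\kappa-1)(y-x)=\kappa(v-u)-(f(y)-f(x))$. If $v\le u$, the right side would be nonpositive. This proves (2).

For (3), let $I=(u,v)$. Outside $[u,v]$ we have $(t-u)^{-1}<(t-v)^{-1}$. Consequently
$$|s_\nu(x)|+|s_\nu(y)|=s_\mu(u)-s_\mu(v)\le\int_I\Big(\frac1{t-u}+\frac1{v-t}\Big)d\mu(t).$$
In particular, $\mu(I)>0$. By Cauchy–Schwarz and (4.3), the right side is strictly less than $\sqrt{\kappa\mu(I)}\,\big(|s_\nu(x)|+|s_\nu(y)|\big)$. Hence $\kappa\mu(I)>1$. ∎

**Theorem 4.4. (Upcrossings):** *Let $\lambda_0$ have strength at most $\kappa$. Then $U(\lambda_0,\cdot)$ has fewer than $\kappa$ upcrossings in $\mathcal G$, and at most $\Phi_c(\kappa)$ upcrossings in $\mathcal G\cap(0,\infty)$.*

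*Proof.* Take $\mu$ and $\nu$ from Theorem 4.3. A point of $\mathcal G$ where $U(\lambda_0,\cdot)\ne0$ belongs to $E$. By Lemma 4.1, $M$ upcrossings produce $M$ disjoint intervals, each of $\mu$-mass greater than $1/\kappa$. Thus $M<\kappa$. This proves the first claim, and also the second when $c<1$.

Let $c\ge1$, so that $\mu(\{0\})\ge c/(c+\kappa-1)\ge1/\kappa$. We claim that $\omega(x)>0$ for every positive $x\in E$. The value $0$ is excluded by Lemma 4.1(1). If $w=\omega(x)<0$, then $s_\mu(w)\ge1/(\kappa|w|)$. This gives $(\kappa-1)x=\kappa w+1/s_\mu(w)\le0$, a contradiction.

The intervals therefore lie in $(0,\infty)$, which has $\mu$-mass at most $(\kappa-1)/(c+\kappa-1)$. Hence $M<\varphi_c(\kappa)$. ∎

*Proof of Theorem 4.1.* By Remark 3.1 we may assume $c\le1$. Suppose there are at least $N$ bands. Choose $x_0<0<x_1<\dots<x_N$ in $\mathcal G$ with $F((x_{t-1},x_t))>0$ for each $t$.

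By Lemma 3.2, $U(\cdot,x_t)$ and $V(\cdot,x_t)$ have constant sign on each cluster. The left side of (3.2) decreases strictly from $x_{t-1}$ to $x_t$. So at each of the $N$ steps, one of the functions $U(\lambda_i,\cdot)$ or $V(\theta_j,\cdot)$ passes from negative to positive. At the first step it must be a row function, because $V(\cdot,x_0)>0$.

By Theorem 4.4 for the dual model, $V(\theta_j,\cdot)$ accounts for at most $\Phi_{1/c}(\kappa_j')$ steps. If $c<1$, then $U(\lambda_i,\cdot)$ accounts for at most $\Phi_c(\kappa_i)$ steps, including the first. If $c=1$, it accounts for at most $\Phi_1(\kappa_i)$ steps other than the first. Summing gives (4.1). ∎

## 5 Number of bands without a bound on the strengths

If $H$ and $G$ have $k$ and $l$ atoms, the limiting population spectrum has at most $kl$ points. For $K\ge2$, the sample spectrum can have far more bands than that.

**Theorem 5.1. (Role of $K$):** *Fix $c>0$ and $k,l>K$. Let $\mathcal N_{\max}$ be the largest value of $\mathcal N(F)$ over models with $K$ components, at most $k$ row clusters and at most $l$ column clusters. Then*
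$$\Big(\frac{kl}{4K^2}\Big)^K\le\mathcal N_{\max}\le\Big(\frac{e^2kl}{K^2}\Big)^K.$$
*The lower bound already holds for finitely supported $H$ and $G$.*

*Proof of the upper bound.* Take $x_1,\dots,x_N$ as in the preceding proof, and choose one point $\lambda_i$ or $\theta_j$ in each cluster. By (3.2), the signs of the numbers $1+\lambda_i^T\mathbf g(x_t)$ and $1+c\,\theta_j^T\mathbf h(x_t)$ determine $F((x_t,\infty))$. Hence these $N$ sign patterns are distinct.

An arrangement of $k$ hyperplanes divides $\mathbb R^K$ into at most $\sum_{r=0}^K\binom kr\le(ek/K)^K$ regions. Applying this to both $\mathbf g$ and $\mathbf h$ gives the bound. ∎

The lower bound is proved in Appendix B.2.

**Remark 5.1.** Theorems 4.1 and 5.1 are each sharp in the sense stated. We do not determine the maximum when $K$ is fixed and the strengths grow as a prescribed power of $k+l$.

## 6 Two special cases

The first case gives conditions under which superposition cannot produce more bands than there are row clusters.

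**Corollary 6.1.** *Assume **T1–T2** with $c\le1$, all $\kappa_i\le2$ and all $\kappa_j'\le1+c^{-1/2}$. If $c<1$, then $\mathcal N(F)\le k$. If $c=1$, then $\mathcal N(F)\le1$.*

*Proof.* For $\gamma\ge1$, we have $\Phi_\gamma(\kappa)=0$ exactly when $\kappa\le1+\sqrt\gamma$. For $c<1$, we have $\Phi_c(\kappa_i)=1$. Substitute these values in (4.1). ∎

The second case concerns the equation $1+\lambda_0^T\mathbf g(x)=0$. For $K=1$, this equation locates the outliers created by a spike $\lambda_0$; see Ding and Yang (2021). No assumption on the number of clusters is needed here.

**Corollary 6.2. (Higher thresholds):** *If $\lambda_0$ has strength at most $\kappa$, then $1+\lambda_0^T\mathbf g(x)=0$ has at most $\Phi_c(\kappa)$ solutions in $(0,\infty)\setminus\operatorname{supp}F$. This number is attained for every $c$ and $\kappa$. For $c\ge1$, therefore, $M\ge1$ solutions are possible exactly when*
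$$\kappa>\frac{M+1+\sqrt{(M-1)^2+4Mc}}2.$$

*Proof.* The function $U(\lambda_0,\cdot)$ maps $\mathbb C_+$ into itself and is real analytic on $\mathcal G$, so its derivative there is positive. Each zero thus gives an upcrossing, and Theorem 4.4 applies. Attainment is shown in Remark B.1. ∎

## 7 Wigner-type matrices

Equation (2.1) with symmetric $T$ describes Hermitian matrices with independent entries, variance profile $q$ and diagonal expectation $a$. For profiles that are $\frac12$-Hölder on each of $L$ pieces, it has been conjectured that $\operatorname{supp}\rho$ has at most $2L-1$ components. See Remark 2.9 of Ajanki, Erdős and Krüger (2017) and Remark 9.5 of Alt, Erdős and Krüger (2020). Such profiles are covered by taking $\Omega$ to be the disjoint union of the closed pieces.

**Theorem 7.1.** *Let $\Omega$ have $L$ connected components, and let $T$ be symmetric with $0<\max q\le\kappa\min q$, where $\kappa>1$. Put $M=\lceil\kappa\rceil-1$. Then $\operatorname{supp}\rho$ has at most $1+(L-1)M$ components.*

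*If $L\ge M\ge2$, there are examples with $|\Omega|=L$ and at least $1+(L-1)M-(M-1)(M-2)$ components.*

In particular, the bound $2L-1$ holds for $\kappa\le3$, and it is attained for $2<\kappa\le3$. For every $\kappa>3$ and $L\ge4$, the examples with $M=3$ exceed it.

*Proof of the upper bound.* Fix $u_0\in\Omega$, let $s_\nu=m(u_0,\cdot)$, and define $\omega$ as in (4.2). Then $\omega(\zeta)\in\mathbb C_+$, and (2.1) can be rewritten as
$$-\frac1{m(u,\zeta)}=\omega(\zeta)-\Big(a(u)-\frac{a(u_0)}\kappa\Big)+\int\Big(q(u,v)-\frac{q(u_0,v)}\kappa\Big)m(v,\zeta)\,d\pi(v).$$
This is an equation of the form (2.1) with a nonnegative kernel. By Theorem 2.1, (4.2) holds with $s_\mu$ equal to its solution at $u_0$.

Suppose the support has at least $N$ components. Choose $\xi_0<\dots<\xi_N$ outside the support, with $\xi_0$ below it, $\xi_N$ above it, and positive mass between consecutive points. Say that a component of $\Omega$ *drops* at a step if $m$ passes from positive to negative on it, and *rises* in the opposite case. By Lemma 4.1, each component drops at most $M$ times. By Theorem 2.2, some component drops at every step.

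Take a component of largest $\pi$-mass, and suppose it drops $d$ times. It is positive at $\xi_0$ and negative at $\xi_N$, so it rises $d-1$ times. Since $\pi\{m>0\}$ decreases strictly, at least two other components drop at each of those steps. Counting all drops gives
$$N+d-1\le d+(L-1)M,$$
which is the asserted bound. ∎

The examples are given in Appendix B.3.

## A Proofs of the preliminary lemmas

*Proof of Lemma 3.1.* Let $\Omega=\Lambda'\sqcup\Theta$ and $a=0$. Define
$$Tf(\lambda)=\int q_1(\lambda,\theta)f(\theta)\,dG(\theta),\qquad Tf(\theta)=c\int q_2(\lambda,\theta)f(\lambda)\,dH(\lambda).$$
For $z=\zeta^2$ with $\zeta\in\mathbb C_+$, the substitution
$$m(\lambda,\zeta)=-\frac\zeta{U(\lambda,z)},\qquad m(\theta,\zeta)=-\frac1{\zeta V(\theta,z)}\tag{A.1}$$
turns (3.1) into (2.1).

Let $m$ be the solution from Theorem 2.1. Uniqueness gives $m(u,-\bar\zeta)=-\overline{m(u,\zeta)}$, so the measure $\rho_u$ with transform $m(u,\cdot)$ is symmetric. Therefore
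$$\frac{m(u,\zeta)}\zeta=\int\frac{d\rho_u(t)}{t^2-z},$$
which proves the first assertion. For $z<0$, any solution with $U<0<V$ has $\Im m>0$ under (A.1). This proves the second. ∎

*Proof of Lemma 3.2.* For $x<0$ we have $U<0<V$, and both sides of (3.2) equal $c$.

For $x>0$, take $\Lambda'=\Lambda$ above. Then $T$ is symmetric, with $\pi=(cH+G)/(1+c)$. Its kernel is $(1+c)\lambda^T\theta$ between $\Lambda$ and $\Theta$, and zero otherwise. By (A.1) and (3.3),
$$s_\rho(\zeta)=\frac1{1+c}\Big(2c\,\zeta s_F(\zeta^2)+\frac{c-1}\zeta\Big).$$
Hence, on $(0,\infty)$, the measure $\rho$ is $c/(1+c)$ times the image of $F$ under the square root. Apply Theorem 2.2 at $\xi=\sqrt x$ and use (A.1). The extension of $U(\lambda,\cdot)$ for $\lambda\notin\Lambda$ then follows from (3.1). ∎

## B Construction of the examples

Let $\Omega$ be finite. We call a real solution $m$ of (2.1) at a real point *stable* if $\operatorname{diag}(m^2)T$ has spectral radius less than $1$. The next lemma is a perturbative form of the support criteria of Silverstein and Choi (1995) and Couillet and Hachem (2014).

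**Lemma B.1.** *For $\varepsilon>0$, let $T_\varepsilon$ be symmetric with respect to some $\pi_\varepsilon$, and suppose $T_\varepsilon\to T_0$ as $\varepsilon\to0$. Let $m^{(1)},\dots,m^{(J)}$ be stable solutions for $T_0$ at points $\xi_1<\dots<\xi_J$. Then, for small $\varepsilon$:*

1. *no $\xi_t$ lies in $\operatorname{supp}\rho_\varepsilon$, and $m_\varepsilon(\cdot,\xi_t)\to m^{(t)}$ as $\varepsilon\to0$;*
2. *$\operatorname{supp}\rho_\varepsilon$ meets $(\xi_t,\xi_{t+1})$ whenever $m^{(t)}$ and $m^{(t+1)}$ have different sign patterns.*

*Proof.* The Jacobian of $m\mapsto1/m+\zeta-a+Tm$ is
$$-\operatorname{diag}(m^{-2})\big(I-\operatorname{diag}(m^2)T\big),$$
which is invertible at a stable solution. The implicit function theorem gives a solution $\hat m$ for $T_\varepsilon$ near $\xi_t$. It is holomorphic in $\zeta$, close to $m^{(t)}$, and real and stable for real $\zeta$. For such $\zeta$,
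$$\partial_\zeta\hat m=\sum_{j\ge0}\big(\operatorname{diag}(\hat m^2)T_\varepsilon\big)^j\,\hat m^2>0.$$
So $\Im\hat m>0$ just above the axis, and $\hat m=m_\varepsilon$ there by Theorem 2.1. Stieltjes inversion gives (1).

If $[\xi_t,\xi_{t+1}]$ missed the support, each coordinate of $m_\varepsilon$ would be continuous and nonzero on it by Theorem 2.2. This gives (2). ∎

### B.1 Proof of Theorem 4.2

The construction starts from the measure $\mu$ of Theorem 4.3 and works backwards.

**Step 1: the measure.** If $c\ge1$, put $b=0$. If $c<1$, take $b\in(0,c)$ close to $c$. In both cases we may assume that $c':=(c-b)/(1-b)$ satisfies
$$M<\frac{\kappa(\kappa-1)}{\kappa-1+c'}.$$
Choose $0<t_1<\dots<t_M$ and set
$$\mu=\alpha_0\delta_0+\alpha\sum_{i=1}^M\delta_{t_i},\qquad\alpha_0=\frac{c'}{c'+\kappa-1},\qquad\alpha=\frac{1-\alpha_0}M>\frac1\kappa.$$
The function $s_\mu$ has $M$ simple zeros $p_j>0$, one between each two consecutive atoms. Hence
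$$D(w):=-\frac1{s_\mu(w)}=w\Big(1-\sum_{j=1}^M\frac{r_j}{w-p_j}\Big),\qquad r_j=\frac1{p_js_\mu'(p_j)}>0.$$
We have $D(t_i)=0$ and $D'(t_i)=1/\alpha<\kappa$. Evaluating $D(w)/w$ at $0$ gives $\sum_jr_j/p_j=(\kappa-1)/c'$.

**Step 2: the model.** For $1\le j\le M$, put
$$\sigma_j=\tau_j=\frac{p_j}c,\qquad\beta_j=\frac{(c-b)\,r_j}{(\kappa-1)\,p_j}.$$
These weights sum to $1-b$. Put also $\sigma_0=1$, $\tau_0=R>1$ and $\beta_0=b$. Define
$$G=\sum_{j=0}^M\beta_j\,\delta_{(\sigma_j,\,\tau_j-\sigma_j)},\qquad H_\varepsilon=(1-(k-1)\varepsilon)\,\delta_{(1,1)}+\varepsilon\sum_{i=1}^{k-1}\delta_{(\ell_i,0)},$$
where $R$ and $\ell_i\in(1,\kappa)$ will be chosen below. If $b=0$, the second coordinate plays no role and is deleted, so that $K=1$.

In column $j$, every variance lies between $\sigma_j$ and $\max(\kappa\sigma_j,\tau_j)$, and row $(\ell_i,0)$ has variance $\ell_i\sigma_j$. This gives claims (1) and (2), provided $R$ does not depend on $k$.

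At $\varepsilon=0$, we parametrize solutions of (3.1) by the value $w$ of $U$ at $(1,1)$. Then $V_j=1-c\tau_j/w$, the spectral parameter is $z(w)$, and the value of $U$ at $(\ell,0)$ is $z(w)-\ell\,y(w)$. Here
$$z(w)=w+\sum_{j=0}^M\frac{\beta_j\tau_jw}{w-c\tau_j},\qquad y(w)=\sum_{j=0}^M\frac{\beta_j\sigma_jw}{w-c\tau_j}.$$
Suppose $z(w)>0$ and all values of $U$ and $V$ are nonzero. Then (A.1) gives a real solution at $\xi=\sqrt{z(w)}$. Rows of mass zero do not affect the spectral radius of $\operatorname{diag}(m^2)T_0$, whose square is
$$\sum_{j=0}^M\frac{c\beta_j\tau_j^2}{(w-c\tau_j)^2}=1-z'(w).$$
So the solution is stable whenever $z'(w)>0$.

**Step 3: choice of $R$.** Put $\gamma=1-b/c>0$. As $R\to\infty$, locally uniformly away from the $p_j$,
$$z(w)\to\frac{\gamma\,(\kappa w-D(w))}{\kappa-1},\qquad z(w)-\kappa y(w)\to\gamma D(w).$$
If $b=0$, these are identities. We can therefore fix $R$, independently of $k$, so that $z-\kappa y$ has real zeros $w_i$ near $t_i$ with
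$$(z-\kappa y)'(w_i)>0,\qquad z'(w_i)>0,\qquad0<z(w_1)<\dots<z(w_M).$$
At each $w_i$ we then have $y>0$, $z/y=\kappa$ and $(z/y)'>0$.

**Step 4: counting.** Choose
$$v_1<\ell_1<v_2<\dots<\ell_{k-1}<v_k<\kappa,$$
all close to $\kappa$. Near each $w_i$, take the $k$ points at which $z/y=v_1,\dots,v_k$. They give $Mk$ stable solutions in total. Their spectral parameters increase first with $i$ and then with the index of $v$.

Where $z/y=v_d$, exactly $d-1$ of the rows $(\ell_i,0)$ have $U>0$. Since $k\ge2$, consecutive sign patterns differ, including between groups. Lemma B.1 gives $\mathcal N(F)\ge Mk-1$ for small $\varepsilon$. ∎

**Remark B.1.** Take $H=\delta_{(1,1)}$ and $\lambda_0=(\kappa,0)$, with the same $G$. Apply Lemma B.1 to a constant family. It shows that the $M$ points $z(w_i)$ lie outside $\operatorname{supp}F$ and are zeros of $U(\lambda_0,\cdot)$. This completes the proof of Corollary 6.2.

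**Remark B.2.** Take $\kappa>2$, $c=\kappa-1$ and $t_M\le\frac32t_1$. Then $\alpha_0=\frac12$, so $s_\mu<0$ on $(0,t_1/2)$, and all $p_j$ lie in $[t_1/2,\,3t_1/2]$. The variances are thus within a factor $3\kappa$ of each other, while $\mathcal N(F)\ge(\lceil\kappa/2\rceil-1)k-1$. Hence Corollary 4.1 is sharp up to an absolute constant.

### B.2 Proof of the lower bound in Theorem 5.1

Let $e_1,\dots,e_K$ be the standard basis, and put $e_{K+1}=0$. We use levels $t=1,\dots,2K$. Level $t$ has $n_t$ atoms, where $n_t=\lfloor(l-1)/K\rfloor$ for odd $t$ and $n_t=\lfloor(k-1)/K\rfloor$ for even $t$.

- Level $2r-1$ consists of the atoms $je_r$ of $G$, for $1\le j\le n_{2r-1}$. Each has mass $\varepsilon^{2r-1}$.
- Level $2r$ consists of the atoms $j(\varepsilon^{1-2r}e_r+\varepsilon^{-2r}e_{r+1})$ of $H$, for $1\le j\le n_{2r}$. Each has mass $\varepsilon^{2r}/c$.

The remaining mass of $H$ is placed at $e_1/c$, the single atom of level $0$. The remaining mass of $G$ is placed at $0$, where $m=-1/\zeta$.

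Consider the equation of atom $j$ of level $t$. The coefficient of atom $i$ of level $t-1$ tends to $ij$ as $\varepsilon\to0$. The coefficients of level $t+1$ are $O(\varepsilon)$, and all others vanish. Thus $T_0$ is strictly triangular, and every real solution for $T_0$ is stable. The solution is given recursively by
$$f_0=-\frac1\zeta,\qquad m_{t,j}=-\frac1{\zeta+jf_{t-1}},\qquad f_t=\sum_{j=1}^{n_t}j\,m_{t,j}.$$

By induction, each of these functions is the Stieltjes transform of a finitely supported positive measure. In particular, no poles cancel in $f_t$. The function $\zeta+jf_{t-1}$ increases from $-\infty$ to $+\infty$ between consecutive poles of $f_{t-1}$, and also to the right of the last pole. So it has a positive zero for each nonnegative pole of $f_{t-1}$. Different values of $j$ share no positive zero. It follows that $f_{2K}$ has at least $\prod_tn_t$ positive poles.

At each of these poles, some $m_{2K,j}$ changes sign. Choose points just to the left and right of each pole, avoiding the finitely many zeros and poles of all the coordinates. Lemma B.1 gives, for small $\varepsilon$,
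$$\mathcal N(F)\ge\Big\lfloor\frac{k-1}K\Big\rfloor^K\Big\lfloor\frac{l-1}K\Big\rfloor^K\ge\Big(\frac{kl}{4K^2}\Big)^K.\qquad∎$$

### B.3 The examples in Theorem 7.1

Let $\mu$ be uniform on points $t_1<\dots<t_M$, with mean $0$ and variance $\kappa-1$. Then
$$D(w):=-\frac1{s_\mu(w)}=w+\sum_{j=1}^{M-1}\frac{r_j}{p_j-w},\qquad r_j>0,\qquad\sum_jr_j=\kappa-1.$$

Let $\Omega$ consist of $M-1$ heavy points and $d=L-M+1$ light points. The heavy points have $a=p_j$ and mass $(1-d\varepsilon)r_j/(\kappa-1)$. The light points have $a=a_i$ and mass $\varepsilon$. Put $q=1$ between heavy points and $q=\kappa$ on all other pairs.

At $\varepsilon=0$, solutions of (2.1) are given by
$$\zeta=\frac{\kappa w-D(w)}{\kappa-1},\qquad m_j=\frac1{p_j-w}\ \ \text{(heavy)},\qquad m_i=\frac1{a_i-D(w)}\ \ \text{(light)}.$$
The spectral radius of $\operatorname{diag}(m^2)T_0$ is $(D'(w)-1)/(\kappa-1)$. At each $t_i$ we have $D=0$ and $D'=M<\kappa$. So near $t_i$ these solutions are stable, and both $D$ and $\zeta$ increase with $w$.

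Choose $v_0<a_1<v_1<\dots<a_d<v_d$ close to $0$. Near each $t_i$, take the points where $D=v_0,\dots,v_d$. Ordered by $\zeta$, these $M(d+1)$ solutions have different consecutive sign patterns. By Lemma B.1, for small $\varepsilon$ the support has at least
$$M(d+1)-1=1+(L-1)M-(M-1)(M-2)$$
components. ∎
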